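# Near-Optimal Regret for Contextual Monotone Stochastic Optimization from Any Approximation Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

In problems such as stochastic knapsack, Pandora's box and revenue management, a policy probes independent random items and sees only what it probes. If better items never lower the optimum, any offline $\alpha$-approximation algorithm is known to yield an online learner with $\sqrt T$ $\alpha$-regret, provided that the item distributions never change. We remove this proviso. The distributions of the $n$ items may depend on adversarial contexts through an unknown member of an arbitrary finite class $\mathcal F$. We give a deterministic reduction that calls the approximation algorithm once per round and has $\alpha$-regret $O(\sqrt{nT\log|\mathcal F|})$. Censored observations cost a further factor $\sqrt{\log T}$, and binary observations of $k$-valued items cost $\sqrt k$. All three rates are optimal up to logarithmic factors. A second reduction runs in polynomial time given an online estimator. It yields $\alpha$-regret $\widetilde O(\sqrt{ndT})$ for $d$-dimensional logistic models.

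## 1 INTRODUCTION

Many decisions are made by examining uncertain items one after another. An employer interviews candidates, a transplant program tests donor pairs, and an airline opens fare classes in turn. Each outcome affects what is examined next, and unexamined items reveal nothing. Optimal policies are often intractable even when the distributions are known, so the available tools are approximation algorithms.

Agarwal, Ghuge, Nagarajan and Zhuo [3] showed how to use any such algorithm when the distributions must be learned. Their reduction applies to every *monotone* problem, but it needs the same distributions in every round. In applications, the candidates and the flights change daily and come with features. Unrestricted change forces linear regret [10]. This leaves the contextual question: **if some model in a known class predicts the distributions from the features, does every approximation algorithm for a monotone problem give $\sqrt T$ regret?**

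The standard method hands the approximation algorithm a forecast that stochastically dominates the truth. For a general model class this is too expensive, because some untested model can promise a good outcome in every round. We let the forecast fall short of dominance and control the total amount by which it does so. This answers the question affirmatively.

- In Section 4, we show that dominating forecasts can incur linear regret, and that no efficient black-box reduction exists without monotonicity.
- In Section 5, we give a reduction with one oracle call per round. It covers arbitrary finite model classes and semi-bandit, censored and binary feedback.
- In Section 6, we give a polynomial-time reduction to online estimation and apply it to logistic models.
- In Section 7, we prove lower bounds that match Section 5 up to logarithmic factors.

We know of no earlier $\sqrt T$ guarantee for monotone problems with a general contextual model class and only an approximation oracle.

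## 2 RELATED WORK

For fixed distributions on $k$ values, [3] obtains $\alpha$-regret $\widetilde O(n\sqrt{kT}+nk)$, extending the dominating forecasts of Chen et al. [7] to adaptive policies. Zhuo and Nagarajan [24] improve this to $\widetilde O(\sqrt{nkT})$. Both they and Hu and Ghuge [12] reach $\widetilde O(\sqrt{nT})$ under stronger conditions. For fixed but otherwise arbitrary distributions these bounds are better than ours, since $\log|\mathcal F|$ is then of order $nk$.

Contexts have been studied for particular problems. Atsidakou et al. [4] obtain $\widetilde O(nT^{5/6})$ regret for Pandora's box with linear reservation values. Liu et al. [15] obtain $\widetilde O(nd\sqrt T)$ for Pandora's box and the prophet inequality with linear means. These works use the known form of the optimal policy. They also allow noise of unknown shape, so their assumptions and ours are incomparable.

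Contextual combinatorial bandits with approximation oracles have been analyzed for linear models [16, 18]. Qin and Zhang [17] treat general classes in combinatorial semi-bandits, where an action is a set of items rather than an adaptive policy. Contextual bandits reduce to online regression [1, 9], and general decision problems reduce to online density estimation [8]. The latter reduction solves a min–max problem over all policies and models, which an approximation oracle does not provide.

Several of our ingredients have precedents. The square-root likelihood update is a tempered posterior, as analyzed by Zhang [22]. Raising the weight of models whose promises were ignored follows Chase and Mehalel [6], and is related to Feel-Good Thompson sampling [23]. Bonuses computed from simulated play appear in Xu and Zeevi [21]. Bonuses that grow with the time since the last visit go back to Sutton [20].

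## 3 PROBLEM SETUP

There are $n$ items with values in $[k]$, where $k\ge2$. We call the elements of $B=\{1,\dots,k-1\}$ *cuts*, and write $F_P(b)=P(X\le b)$. A distribution $P$ *dominates* $Q$ if $F_P\le F_Q$. For product distributions, dominance is coordinatewise.

A *probe* is a pair $(i,a)$, where $i$ is an item and the *view* $a\subseteq B$ belongs to a known family $\mathcal A$. The probe *resolves* the cuts in $a$: it returns $\mathbb 1\{X_i\le b\}$ for every $b\in a$. We consider the three feedback models of [3], each with a parameter $\kappa$.

| Feedback | Views $\mathcal A$ | Observation | $\kappa$ |
|---|---|---|---|
| semi-bandit | $B$ only | $X_i$ | $1$ |
| censored | the prefixes of $B$ (or else its suffixes) | $\min(X_i,j)$ (or $\max(X_i,j)$) | $1+\ln T$ |
| binary | the singletons | $\mathbb 1\{X_i\le j\}$ | $k-1$ |

Let $a(b)$ be the smallest view containing $b$. Let $\mathrm{TV}_a(P,Q)$ be the total variation distance between the laws of the observation under $P$ and $Q$. It is at least $|F_P(b)-F_Q(b)|$ for each $b\in a$.

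A *policy* $\sigma$ is a decision tree of probes that probes no item twice on a path. Each leaf carries a reward in $[0,1]$. A policy may use internal coins, which we include in its transcript. Under a product distribution $D$, the transcript has law $D^\sigma$ and the expected reward is $V(\sigma,D)$. A context $c$ determines a set $\Pi_c$ of feasible policies, and $\mathrm{OPT}_c(D)=\sup_{\sigma\in\Pi_c}V(\sigma,D)$.

In round $t$, an adaptive adversary reveals a context $c_t$. The learner runs a policy $\sigma_t\in\Pi_{c_t}$ and sees its transcript.

**Assumption 1 (Realizability).** Each model $f$ in a known class $\mathcal F$ maps contexts to product distributions $f(c)=\bigotimes_i f_i(c)$. For some unknown $f^*\in\mathcal F$, the values in round $t$ have law $D_t=f^*(c_t)$, conditionally on the past, $c_t$ and $\sigma_t$.

**Assumption 2 (Monotonicity).** If $U$ dominates $D$, then $\mathrm{OPT}_c(U)\ge\mathrm{OPT}_c(D)$.

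**Assumption 3 (Approximation Oracle).** For some $\alpha\in(0,1]$ and every product distribution $U$, the call $\mathrm{ALG}(c,U)$ returns a policy $\sigma\in\Pi_c$ with $V(\sigma,U)\ge\alpha\,\mathrm{OPT}_c(U)$.

*Remark.* Only the optimal value is assumed monotone. The oracle and its policies may behave arbitrarily otherwise. If smaller values are better, reverse the order of $[k]$.

**Definition 1 ($\alpha$-Regret).** We set $r_t=\alpha\,\mathrm{OPT}_{c_t}(D_t)-V(\sigma_t,D_t)$ and $R_T=\sum_{t=1}^T r_t$.

For example, let a round be a flight, an item a fare class, and its value the demand. The context holds the route, date and fares. Offering $j$ seats to class $i$ reveals only the sales $\min(X_i,j)$, and later offers depend on the seats left. Extra demand can always be refused, so Assumption 2 holds.

## 4 DOMINATING FORECASTS CAN HAVE LINEAR REGRET

We first record why the method for fixed distributions does not extend. The example is the familiar one of a small class with large eluder dimension [9, 19].

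**Proposition 1 (Failure of Dominance).** *There is an instance with $n=1$, $k=2$, $\alpha=1$ and $|\mathcal F|=T+1$ with the following property. Suppose a learner plays $\mathrm{ALG}(c_t,U_t)$, where for every model and round $U_t$ dominates $D_t$ with probability at least $1/2$. Then $\mathbb E R_T\ge T/4$ for some model.*

Although we give up dominance, monotonicity is still needed.

**Proposition 2 (Need for Monotonicity).** *Drop Assumption 2. Consider a learner that accesses the problem through at most $q$ oracle calls and plays only policies that the oracle has returned. There is an instance with $k=2$, $\alpha=1$ and $|\mathcal F|=2^n$ on which $\mathbb E R_T\ge(1-q2^{-n})T/2$.*

Both proofs are in Appendix A.

## 5 ONE-CALL ALGORITHM

A *bonus* is a function $\varepsilon:B\to[0,1]$ such that $\varepsilon(b')\le\varepsilon(b)$ whenever $b'\in a(b)$. Under semi-bandit feedback it is a single number. We write $\varepsilon(a)=\max_{b\in a}\varepsilon(b)$.

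**Definition 2 (Inflation and Shortfall).** The *inflation* $P^{\uparrow\varepsilon}$ is the distribution on $[k]$ with
$$F_{P^{\uparrow\varepsilon}}(b)=\max_{b'\le b}\big(F_P(b')-\varepsilon(b')\big)_+ ,\qquad b\in B.$$
The *shortfall* of a product distribution $U$ against $D$ is
$$s(U,D)=\min\Big\{1,\ \sum_{i=1}^n\max_{b\in B}\big(F_{U_i}(b)-F_{D_i}(b)\big)_+\Big\}.$$

The shortfall is zero exactly when $U$ dominates $D$. Below, $\mathbb E_w$ averages over $f\sim w$, and a maximum over an empty set is zero.

---

**Algorithm 1: Variance Bonus**

**Input:** $\gamma\ge1$. Start with $w$ uniform on $\mathcal F$.

For $t=1,\dots,T$, writing $f_i$ for $f_i(c_t)$:

1. Set $P_i=\mathbb E_wf_i$ and $u_i^f(b)=\max_{b'\in a(b)}\big(F_{P_i}(b')-F_{f_i}(b')\big)^2$.
2. Set $B_i=\{b:\gamma\,\mathbb E_wu_i^f(b)<1\}$ and $Z^f=\max\{1,\sum_i\max_{b\in B_i}u_i^f(b)\}$.
3. Set $\varepsilon_i(b)=\max\{1/\gamma,\ \gamma\,\mathbb E_w[u_i^f(b)/Z^f]\}$ for $b\in B_i$, and $\varepsilon_i(b)=1$ otherwise.
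4. Set $U_t=\bigotimes_iP_i^{\uparrow\varepsilon_i}$ and run $\sigma_t=\mathrm{ALG}(c_t,U_t)$.
5. Let $\ell_t(f)$ be the likelihood of the observations under $f(c_t)$. Update
$$w(f)\ \propto\ w(f)\,\sqrt{\ell_t(f)}\,\exp\big(s(U_t,f(c_t))/\gamma\big).$$

---

Each $\varepsilon_i$ is a bonus, because $u_i^f(b')\le u_i^f(b)$ for $b'\in a(b)$.

The bonus scales with a variance, whereas a confidence width scales with a standard deviation. A model that exceeds the mean forecast for an item by $x$ has shortfall at most $(x-\varepsilon)_+\le x^2/\varepsilon$ on that item. With $\varepsilon=\gamma\,\mathbb E_wx^2$, this averages to at most $1/\gamma$ for any class. The bonus costs reward only when the item is probed, and the observation then carries information of order $\mathbb E_wx^2$.

Two further devices make this work. The exponential factor in step 5 turns a bound on the average shortfall into a bound for $f^*$. The normalizer $Z^f$ limits the total bonus due to a model that disagrees on many items, since refuting that model in one round removes only its own weight.

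**Theorem 1 (Guarantee for Algorithm 1).** *Suppose that Assumptions 1–3 hold and $\mathcal F$ is finite. Let $\delta\in(0,1)$, $L=\ln(e|\mathcal F|/\delta)$ and $T\ge\kappa nL$. With $\gamma=\sqrt{\kappa nT/L}$, with probability at least $1-\delta$,*
$$R_T\le400\sqrt{\kappa nTL}.$$
*Each round uses one oracle call and $O(nk|\mathcal F|)$ further operations.*

The proof is in Appendix C. For $T<\kappa nL$ the bound is trivial. Under semi-bandit and censored feedback it does not depend on $k$.

*Remark.* An infinite class can be replaced by a finite cover of accuracy $1/(nT^2)$ in total variation, uniformly over items and contexts. This changes the law of the interaction by at most $1/T$ and the regret by at most $2/T$. A bounded, Lipschitz, $d$-parameter class therefore has regret $\widetilde O(\sqrt{\kappa ndT})$.

*Remark.* The algorithm uses only the contexts and the observed probes. The same forecasting rule therefore serves every monotone problem, without knowing its objective or constraints.

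## 6 POLYNOMIAL-TIME ALGORITHM

Algorithm 1 enumerates $\mathcal F$. We now access the class only through an estimator. Write $H^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$, and recall that $\mathrm{TV}^2\le H^2\le\mathrm{KL}$.

**Assumption 4 (Online Estimator).** Given $c_t$ and the past, an estimator outputs a product distribution $P_t$. For a known $\mathcal E\ge1$ and any adaptive choice of contexts and policies,
$$\mathbb E\sum_{t=1}^TH^2\big(P_t^{\sigma_t},D_t^{\sigma_t}\big)\le\mathcal E .$$

For example, if each item has its own log-loss learner, then $\mathcal E$ can be the sum of their regret bounds.

Such an estimator supplies no variances. We find the bonuses by simulation instead, raising each one until the oracle's policy probes the item.

---

**Algorithm 2: Simulated Recency Bonus**

**Input:** an integer $\gamma\ge1$.

For $t=1,\dots,T$:

1. Obtain $P=P_t$ from the estimator.
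2. For $j=1,\dots,\gamma$:
   - If no earlier simulation in this round resolved cut $b$ of item $i$, set $\varepsilon_i^j(b)=1$. Otherwise set $\varepsilon_i^j(b)=(j-j')/\gamma$, where $j'$ is the latest simulation that did.
   - Set $U^j=\bigotimes_iP_i^{\uparrow\varepsilon_i^j}$ and $\sigma^j=\mathrm{ALG}(c_t,U^j)$.
   - Simulate $\sigma^j$ on a fresh sample from $P$.
3. Run a uniformly random one of $\sigma^1,\dots,\sigma^\gamma$, and give its transcript to the estimator.

---

**Theorem 2 (Guarantee for Algorithm 2).** *Suppose that Assumptions 1–4 hold. Let $K=n|\mathcal A|$, so that $K=n$ for semi-bandit feedback and $K=n(k-1)$ otherwise. With $\gamma=\lceil\sqrt{KT/\mathcal E}\rceil$,*
$$\mathbb E R_T\le11\sqrt{KT\mathcal E}.$$
*Each round uses $\gamma$ oracle calls, $\gamma$ simulated runs and $O(\gamma nk)$ further operations.*

When the items share a parameter, $\mathcal E$ can be logarithmic in $n$, although each estimate is used for up to $n$ adaptive probes.

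**Proposition 3 (Logistic Models).** *Let $k=2$ and $\mu(z)=1/(1+e^{-z})$. Suppose that item $i$ takes its high value with probability $\mu(\phi_i(c)^\top\theta^*)$, where $\phi_i(c)\in\mathbb R^d$ is known, $\|\phi_i(c)\|_2\le1$ and $\|\theta^*\|_2\le M$. Then a polynomial-time estimator satisfies Assumption 4 with*
$$\mathcal E=\big(M^2+7d\ln(1+nT)\big)/\mu'(M)^2 .$$

For constant $M$, Algorithm 2 thus has $\alpha$-regret $O(\sqrt{ndT\log(1+nT)})$. It runs in polynomial time whenever the oracle and its policies do. Both proofs are in Appendix D.

## 7 THE RATES ARE NEARLY OPTIMAL

The next bound adapts standard bandit constructions [2, 5, 14]. It applies to all learners, including those that know the problem and have unlimited computation.

**Theorem 3 (Lower Bound).** *Let $k'=k$ for binary feedback and $k'=2$ otherwise. Suppose that $J=n(k'-1)\ge2$ and $N\ge J$. Let $m=\lfloor\ln N/\ln J\rfloor$ and $T\ge mJk'^2$. There is a monotone problem and a class with $|\mathcal F|\le N$ such that, for $\alpha=1$, every learner has*
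$$\mathbb ER_T\ge\sqrt{mJT}/140$$
*under some model.*

The proof is in Appendix E. In this range, Theorem 1 is tight up to a factor of order $\sqrt{\log n}$ for semi-bandit feedback, $\sqrt{\log n\log T}$ for censored feedback and $\sqrt{\log(nk)}$ for binary feedback.

## 8 DISCUSSION

Under semi-bandit feedback, every contextual monotone problem with $n$ items admits the regret bound of an $n$-armed contextual bandit, even if it can only be solved approximately. Besides the logarithmic gaps, two questions remain. Under censored feedback, our polynomial-time reduction pays $\sqrt k$ where Algorithm 1 pays $\sqrt{\log T}$, and we do not know whether this is necessary. Both algorithms also need a model of each item's whole distribution, and it would be useful to allow noise of unknown shape.

## A Proofs for Section 4

**Proof of Proposition 1.** One policy stops at once and earns $1/2$. The other probes the item and earns $\mathbb 1\{X=2\}$. Let $c_t=t$. Under model $f^0$ the value is always $1$. Under $f^j$, for $j\in[T]$, it is $2$ in context $j$ and $1$ elsewhere.

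The history before round $t$ has the same law under $f^0$ and $f^t$. So under $f^0$, with probability at least $1/2$, the forecast $U_t$ is the point mass at $2$. The oracle then probes, and $r_t=1/2$. Otherwise $r_t\ge0$. ∎

**Proof of Proposition 2.** Let $\mathcal F$ consist of the point masses on $\{1,2\}^n$, and let the true point $z$ be uniform. The feasible policies are $\sigma_0$, which stops and earns $1/2$, and $\sigma_z$, which probes all items and earns $\mathbb 1\{X=z\}$. The oracle returns $\sigma_z$ exactly when $U(z)>1/2$.

Fix the learner's coins and consider the run in which every answer is $\sigma_0$. Each query puts mass above $1/2$ on at most one point. For all but $q$ values of $z$, this is therefore the actual run, and its regret is $T/2$. Averaging over $z$ and the coins gives the claim. ∎

## B Lemmas for Both Algorithms

**Lemma 1 (Inflation).** *Let $\varepsilon$ be a bonus, let $P,Q$ be distributions on $[k]$, and let $U=P^{\uparrow\varepsilon}$. Then:*

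*(a) $\mathrm{TV}_a(U,P)\le\varepsilon(a)$ for every view $a$.*

*(b) $\max_b(F_U(b)-F_Q(b))_+\le\max_b(F_P(b)-F_Q(b)-\varepsilon(b))_+$.*

*Proof.* (a) Put $\rho=F_P-F_U$, with $\rho(0)=0$. By Definition 2,
$$\rho(b)=\min\{\rho(b-1)+P(b),\ \varepsilon(b)\},$$
so $0\le\rho\le\varepsilon$. Every view is an interval $\{l,\dots,h\}$. Its possible observations are $\{X\le l\}$, the single values $l+1,\dots,h$, and $\{X>h\}$. Adding the positive parts of $U-P$ on these events gives
$$\mathrm{TV}_a(U,P)=\rho(h)+\sum_{l<b\le h}(\rho(b-1)-\rho(b))_+ .$$
If $\rho(b)<\rho(b-1)$, then $\rho(b)=\varepsilon(b)$. The right side is therefore at most $\varepsilon(h)+\sum_{l<b\le h}(\varepsilon(b-1)-\varepsilon(b))_+$. In each feedback model a bonus is monotone on every view, so this equals $\varepsilon(a)$.

(b) If $F_U(b)>F_Q(b)$, then $F_U(b)=F_P(b')-\varepsilon(b')$ for some $b'\le b$. Now use $F_Q(b)\ge F_Q(b')$. ∎

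**Lemma 2 (Shortfall).** *If $\sigma=\mathrm{ALG}(c,U)$, then for every product distribution $D$,*
$$\alpha\,\mathrm{OPT}_c(D)-V(\sigma,D)\le s(U,D)+\mathrm{TV}(U^\sigma,D^\sigma).$$

*Proof.* Let $x_i=\max_b(F_{U_i}(b)-F_{D_i}(b))_+$. Move the lowest $x_i$ of the mass of $U_i$ to the value $k$. The resulting product $U'$ dominates $D$, and $\mathrm{TV}(U',U)\le\sum_ix_i$. Hence
$$\mathrm{OPT}_c(D)\le\mathrm{OPT}_c(U')\le\mathrm{OPT}_c(U)+\sum_ix_i .$$
As rewards lie in $[0,1]$, this gives $\mathrm{OPT}_c(D)\le\mathrm{OPT}_c(U)+s(U,D)$. Finally, $\alpha\,\mathrm{OPT}_c(U)\le V(\sigma,U)\le V(\sigma,D)+\mathrm{TV}(U^\sigma,D^\sigma)$. ∎

We also need truncated versions of two standard chain rules.

**Lemma 3 (Transcripts).** *Let $P,Q$ be product distributions. Run a policy $\sigma$ on $X\sim P$, and let $\tau_1,\tau_2,\dots$ be the distances $\mathrm{TV}_a(P_i,Q_i)$ of its successive probes $(i,a)$. Then:*

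*(a) $\mathrm{TV}(P^\sigma,Q^\sigma)\le2\,\mathbb E\min\{1,\sum_j\tau_j\}$.*

*(b) $\mathbb E\min\{1,\sum_j\tau_j^2\}\le3H^2(P^\sigma,Q^\sigma)$.*

*Proof.* No item is probed twice, so each probed value is independent of the earlier transcript.

(a) Couple a $P$-run and a $Q$-run with the same coins, using a maximal coupling at each probe while they agree. Call step $j$ of the $P$-run *early* if $\tau_1+\dots+\tau_j\le1$. This is decided before its observation. The runs first disagree at an early step with probability at most $\mathbb E\sum_{j\text{ early}}\tau_j$. Some step fails to be early with probability $\Pr(\sum_j\tau_j>1)$. Both quantities are at most $\mathbb E\min\{1,\sum_j\tau_j\}$.

(b) Let $\Lambda$ be the likelihood ratio of $Q^\sigma$ to $P^\sigma$ at the transcript, and abbreviate $H=H(P^\sigma,Q^\sigma)$. Since total variation is at most Hellinger distance, the square root of the likelihood ratio of probe $j$ has conditional mean at most $1-\tau_j^2/2\le e^{-\tau_j^2/2}$. Thus
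$$\mathbb E\Big[\sqrt\Lambda\,\exp\Big(\tfrac12\sum_j\tau_j^2\Big)\Big]\le1 .$$
Put $S=\min\{1,\sum_j\tau_j^2\}$. Using $e^x\ge1+x$ and $\mathbb E\sqrt\Lambda=1-H^2/2$, we get $\mathbb E[S\sqrt\Lambda]\le H^2$. Moreover,
$$S\le S(1+\Lambda)\le2S\sqrt\Lambda+(1-\sqrt\Lambda)^2 ,$$
and $\mathbb E(1-\sqrt\Lambda)^2\le H^2$. ∎

## C Proof for Algorithm 1

The hypotheses $T\ge\kappa nL$ and $L\ge1$ give $n\le\gamma\le T$. The next two lemmas concern a single round, whose index we omit where possible.

**Lemma 4 (Properties of the Bonus).**

*(a) $\mathbb E_w\,s(U,f(c))\le\kappa n/\gamma$.*

*(b) For any probes $(i,a_i)$, $i\in I$, of distinct items,*
$$\min\Big\{1,\sum_{i\in I}\varepsilon_i(a_i)\Big\}\le\frac n\gamma+\gamma\,\mathbb E_w\min\Big\{1,\sum_{i\in I}\mathrm{TV}_{a_i}(P_i,f_i)^2\Big\}.$$

*Proof.* (a) Apply Lemma 1(b). Cuts outside $B_i$ have bonus $1$ and contribute nothing. On the others, use $(x-\varepsilon)_+\le x^2/\varepsilon$. This gives
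$$s(U,f(c))\le\min\{1,A^f\},\qquad A^f=\sum_i\max_{b\in B_i}\frac{u_i^f(b)}{\varepsilon_i(b)} .$$
If $Z^f>1$, then $A^f\ge Z^f$ because $\varepsilon_i\le1$. So $s(U,f(c))\le A^f/Z^f$ in all cases.

Fix $i$, and put $v^f=u_i^f/Z^f$ and $\bar v=\mathbb E_wv^f$. It remains to show that
$$\mathbb E_w\max_{b\in B_i}\frac{v^f(b)}{\varepsilon_i(b)}\le\frac\kappa\gamma .$$
For a single cut, the ratio has mean at most $1/\gamma$. Under semi-bandit feedback the ratio does not depend on $b$. Under binary feedback we sum over the $k-1$ cuts.

Under censored feedback, relabel the cuts so that $a(b)=\{1,\dots,b\}$. Then $v^f$ and $\varepsilon_i$ are nondecreasing, and $B_i$ is an initial segment on which $\bar v<1/\gamma$. With $v^f(0)=0$,
$$\max_{b\in B_i}\frac{v^f(b)}{\varepsilon_i(b)}\le\sum_{b\in B_i}\frac{v^f(b)-v^f(b-1)}{\varepsilon_i(b)} .$$
The mean of the right side is
$$\sum_{b\in B_i}\frac{\bar v(b)-\bar v(b-1)}{\max\{1/\gamma,\gamma\bar v(b)\}}\le\int_0^{1/\gamma}\frac{dz}{\max\{1/\gamma,\gamma z\}}=\frac{1+\ln\gamma}\gamma\le\frac\kappa\gamma .$$

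(b) Write $a_i=a(b_i)$. Then $\varepsilon_i(a_i)=\varepsilon_i(b_i)$ and $u_i^f(b_i)\le\mathrm{TV}_{a_i}(P_i,f_i)^2$. If some $b_i\notin B_i$, the right side is at least $\gamma\,\mathbb E_wu_i^f(b_i)\ge1$. Otherwise, the definition of $Z^f$ gives
$$\sum_{i\in I}\frac{u_i^f(b_i)}{Z^f}\le\min\Big\{1,\sum_{i\in I}u_i^f(b_i)\Big\},$$
and the claim follows from step 3 of the algorithm. ∎

**Lemma 5 (Instantaneous Regret).** *Let $h_t=\mathbb E_wH^2(f(c_t)^{\sigma_t},D_t^{\sigma_t})$, with the weights at the start of round $t$. Then*
$$r_t\le s(U_t,D_t)+4n/\gamma+66\gamma h_t .$$

*Proof.* Fix a path of $\sigma_t$, with probes $(i,a_i)$, $i\in I$. Define vectors indexed by $I$, and a number $\Delta$, by
$$d_i^f=\mathrm{TV}_{a_i}(f_i,D_i),\qquad p_i=\mathrm{TV}_{a_i}(P_i,D_i),\qquad\Delta=\mathbb E_w\min\{1,\|d^f\|_2^2\}.$$
We claim that
$$\min\Big\{1,\sum_{i\in I}\mathrm{TV}_{a_i}(U_i,D_i)\Big\}\le\frac{2n}\gamma+11\gamma\Delta. \tag{1}$$
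This is trivial if $\gamma\Delta\ge1$, so assume $\gamma\Delta<1$. Then $n\Delta\le1$.

Convexity gives $p\le\mathbb E_wd^f$ coordinatewise. We always have $\|d^f\|_2\le\sqrt n$, and the models with $\|d^f\|_2>1$ have total weight at most $\Delta$. Therefore
$$\|p\|_2\le\mathbb E_w\|d^f\|_2\le\sqrt\Delta+\sqrt n\,\Delta\le2\sqrt\Delta .$$
It follows that
$$\|p\|_1\le2\sqrt{n\Delta}\le n/\gamma+\gamma\Delta .$$
Next, $\mathrm{TV}_{a_i}(P_i,f_i)\le p_i+d_i^f$, so Lemma 4(b) yields
$$\min\Big\{1,\sum_{i\in I}\varepsilon_i(a_i)\Big\}\le\frac n\gamma+\gamma\big(2\|p\|_2^2+2\Delta\big)\le\frac n\gamma+10\gamma\Delta .$$
By Lemma 1(a), $\mathrm{TV}_{a_i}(U_i,D_i)\le\varepsilon_i(a_i)+p_i$. Adding the last two displays proves (1).

Now draw the path from $D^{\sigma_t}$. Lemma 3(b), applied to each $f$, gives $\mathbb E\Delta\le3h_t$. Lemma 3(a) and (1) then give $\mathrm{TV}(U^{\sigma_t},D^{\sigma_t})\le4n/\gamma+66\gamma h_t$. Lemma 2 finishes the proof. ∎

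**Proof of Theorem 1.** Almost surely $\ell_t(f^*)>0$ for all $t$. Define
$$W_t=\sum_{f\in\mathcal F}\ \prod_{t'<t}\sqrt{\frac{\ell_{t'}(f)}{\ell_{t'}(f^*)}}\ e^{s(U_{t'},f(c_{t'}))/\gamma}.$$
The weights in round $t$ are proportional to the summands. Condition on the past, $c_t$ and $\sigma_t$. Using $e^x\le1+2x$ on $[0,1]$ and Lemma 4(a),
$$\mathbb E\frac{W_{t+1}}{W_t}=\mathbb E_w\Big[e^{s(U_t,f(c_t))/\gamma}\Big(1-\tfrac12H^2(f(c_t)^{\sigma_t},D_t^{\sigma_t})\Big)\Big]\le1+\frac{2\kappa n}{\gamma^2}-\frac{h_t}2 .$$
Hence $W_{T+1}\exp(\sum_th_t/2-2\kappa nT/\gamma^2)$ has mean at most $W_1=|\mathcal F|$. The summand for $f^*$ shows that $W_{T+1}\ge\exp(\sum_ts(U_t,D_t)/\gamma)$. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_ts(U_t,D_t)+\frac\gamma2\sum_th_t\le\gamma L+\frac{2\kappa nT}\gamma=3\sqrt{\kappa nTL}.$$
On this event, Lemma 5 gives
$$R_T\le132\cdot3\sqrt{\kappa nTL}+4nT/\gamma\le400\sqrt{\kappa nTL}.$$
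For the running time, each $u_i^f$ is computed by a running maximum in $O(k)$ steps. ∎

## D Proof for Algorithm 2

**Proof of Theorem 2.** We may assume $\mathcal E\le T$, since $R_T\le T$. Fix a round and condition on the past, $c_t$ and $P=P_t$. Write $D=D_t$. A probe that resolves $b$ resolves all of $a(b)$, so each $\varepsilon_i^j$ is a bonus.

*Cost of the bonuses.* Consider the simulations that use a given probe $(i,a)$. At the first one, $\varepsilon_i^j(a)\le1$. At each later one, $\varepsilon_i^j(a)$ is at most the time since the previous use, divided by $\gamma$. These terms sum to at most $2$. Over all probes and simulations the sum is at most $2K$. Each simulation uses a fresh sample from $P$, so Lemmas 1(a) and 3(a) give
$$\mathbb E\sum_{j=1}^\gamma\mathrm{TV}\big((U^j)^{\sigma^j},P^{\sigma^j}\big)\le4K. \tag{2}$$

*Shortfall.* Let $d_i^j=\mathrm{TV}_a(P_i,D_i)$ if simulation $j$ uses the probe $(i,a)$. Let $d_i^j=0$ if it does not probe item $i$.

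Apply Lemma 1(b) to $U_i^j$ and $D_i$. A cut that has not been resolved contributes nothing. A cut last resolved in simulation $j'$ contributes at most $(d_i^{j'}-(j-j')/\gamma)_+$. Since $x\mapsto\min\{1,x\}$ is subadditive on $[0,\infty)$,
$$s(U^j,D)\le\sum_{j'<j}\min\Big\{1,\sum_i\Big(d_i^{j'}-\frac{j-j'}\gamma\Big)_+\Big\}.$$
Sum this over $j$. Each $j'$ appears at most $\gamma$ times, and $\sum_{l\ge1}(x-l/\gamma)_+\le\gamma x^2/2$ for $x\ge0$. Therefore
$$\sum_{j=1}^\gamma s(U^j,D)\le\gamma\sum_{j=1}^\gamma\min\{1,\|d^j\|_2^2\}. \tag{3}$$

*Conclusion.* The played index is uniform, so
$$h_t:=\mathbb EH^2(P^{\sigma_t},D^{\sigma_t})=\frac1\gamma\sum_j\mathbb EH^2(P^{\sigma^j},D^{\sigma^j}).$$
By Lemma 3(b), the right side of (3) has mean at most $3\gamma^2h_t$. Apply Lemma 2 to each $\sigma^j$, together with
$$\mathrm{TV}\big((U^j)^{\sigma^j},D^{\sigma^j}\big)\le\mathrm{TV}\big((U^j)^{\sigma^j},P^{\sigma^j}\big)+H\big(P^{\sigma^j},D^{\sigma^j}\big).$$
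Averaging over $j$ and using (2) and (3), we obtain
$$\mathbb Er_t\le3\gamma h_t+4K/\gamma+\sqrt{h_t}.$$
Assumption 4 and Cauchy–Schwarz give $\mathbb ER_T\le3\gamma\mathcal E+4KT/\gamma+\sqrt{T\mathcal E}$. The claim follows from $\sqrt{KT/\mathcal E}\le\gamma\le2\sqrt{KT/\mathcal E}$. ∎

**Proof of Proposition 3.** We apply an online Newton step [11, 13] to a prefix of each transcript. Let $\lambda=\mu'(M)\le1/4$, $\theta_1=0$ and $A_1=\lambda^{-2}I$. In round $t$, output the model with parameter $\theta_t$.

Let $(\phi_j,y_j)$ be the features and the $0/1$ outcomes of the probes, in order. Keep the longest prefix for which
$$v_t=\sum_j\|\phi_j\|^2_{A_t^{-1}}\le2\lambda^2 .$$
All sums over $j$ range over this prefix. Whether a probe is kept is decided before its outcome. Each term is at most $\lambda^2$, so $v_t>\lambda^2$ in any round that discards a probe. Set
$$A_{t+1}=A_t+\sum_j\phi_j\phi_j^\top,\qquad g_t=\sum_j(\mu(\phi_j^\top\theta_t)-y_j)\phi_j .$$
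Let $\theta_{t+1}$ be the projection of $\theta_t-(2/\lambda)A_{t+1}^{-1}g_t$ onto $\{\|\theta\|_2\le M\}$ in the $A_{t+1}$-norm. Since $\det A_{t+1}\ge(1+v_t)\det A_t$ and $v_t\le1$,
$$\sum_tv_t\le2d\ln(1+nT). \tag{4}$$

Let $e_t=\sum_j(\phi_j^\top(\theta_t-\theta^*))^2$. The projection does not increase the distance to $\theta^*$, so
$$\|\theta_{t+1}-\theta^*\|^2_{A_{t+1}}-\|\theta_t-\theta^*\|^2_{A_t}\le e_t-\frac4\lambda g_t^\top(\theta_t-\theta^*)+\frac4{\lambda^2}\|g_t\|^2_{A_t^{-1}}. \tag{5}$$
Write $g_t=\bar g_t+\xi_t$, where $\xi_t=\sum_j(\mu(\phi_j^\top\theta^*)-y_j)\phi_j$ is a martingale sum. Given the past, $\xi_t$ has mean zero and $\mathbb E\|\xi_t\|^2_{A_t^{-1}}\le\mathbb Ev_t/4$. Since $\lambda\le\mu'\le1/4$ on $[-M,M]$,
$$\bar g_t^\top(\theta_t-\theta^*)\ge\lambda e_t,\qquad\|\bar g_t\|^2_{A_t^{-1}}\le e_tv_t/16\le\lambda^2e_t/8 .$$
The right side of (5) therefore has mean at most $\mathbb E[-2e_t+2v_t/\lambda^2]$. Telescoping gives
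$$\mathbb E\sum_te_t\le\Big(M^2/2+\mathbb E\sum_tv_t\Big)/\lambda^2. \tag{6}$$

Finally, let $p$ and $q$ be the laws of the kept prefix under $D_t$ and $P_t$. The chain rule and $\mu'\le1/4$ give $H^2(p,q)\le\mathrm{KL}(p\|q)\le\mathbb Ee_t/8$. Passing from prefixes to full transcripts increases $H^2$ by at most $2\sum\sqrt{pq}$, where the sum is over incomplete prefixes. Using $2\sqrt{pq}\le3p+(\sqrt p-\sqrt q)^2$,
$$H^2(P_t^{\sigma_t},D_t^{\sigma_t})\le2H^2(p,q)+3\Pr(\text{a probe is discarded})\le\mathbb E\big[e_t/4+3v_t/\lambda^2\big].$$
Summing over $t$ and applying (4) and (6) proves the claim. ∎

## E Proof for Section 7

**Proof of Theorem 3.** We treat binary feedback. For the other models, use the construction for $k=2$ on the two lowest values, with a view containing cut $1$.

There are $J=n(k-1)$ policies. Policy $(i,b)$ probes cut $b$ of item $i$ and earns $\mathbb 1\{X_i>b\}/(4p_b)$, where $p_b=3/4-b/(2k)$. This problem is monotone. Under the reference distribution $\Pr(X_i>b)=p_b$, every policy has value $1/4$.

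Let $\tau=\lfloor T/m\rfloor$ and $\Delta=\frac18\sqrt{J/\tau}\le1/(8k)$. For $j=(i,b)$, the alternative distribution $j$ raises $\Pr(X_i>b)$ by $\Delta$ and leaves the other tail probabilities unchanged. This is a valid distribution. It changes only the observations of policy $j$, and makes that policy better than every other by at least $\Delta/3$.

Present $m$ contexts in consecutive blocks of $\tau$ rounds. Each context receives an independent uniformly random alternative, so there are $J^m\le N$ models. Any leftover rounds reuse a context and have nonnegative regret.

Fix a block. Earlier blocks are independent of its alternative and act as internal randomness. Let $N_j$ count the plays of policy $j$ in the block. Write $\mathbb E_0$ and $\mathbb E_j$ for expectations under the reference distribution and alternative $j$. Since $p_b+\Delta\in[1/4,3/4]$, each play of $j$ contributes at most $16\Delta^2/3$ to the KL divergence between them. Pinsker's and Jensen's inequalities give
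$$\frac1J\sum_j\mathbb E_jN_j\le\frac1J\sum_j\Big(\mathbb E_0N_j+\tau\sqrt{\tfrac83\Delta^2\,\mathbb E_0N_j}\Big)\le\frac\tau J+\tau\Delta\sqrt{\frac{8\tau}{3J}}\le\frac{3\tau}4 .$$
The expected regret in the block is thus at least $(\Delta/3)(\tau/4)=\sqrt{J\tau}/96$. Summing over the $m$ blocks and using $\tau\ge T/(2m)$ gives the bound on average over models, and hence for some model. ∎
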